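\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,{\sf d}}

\title{Paris Metro Pricing with Real-Time Delay Quotes:\\ Exact Steady State and Economic Viability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paris Metro Pricing (PMP) divides a resource into isolated service classes with different fixed prices. Its viability has mostly been studied for users who know only average congestion. We consider users who see the exact current delay of each class before choosing. Assuming Poisson arrivals, Poisson service slots and linear delay costs, we find the joint stationary law of the delays in closed form, for any number of classes and any distribution of preferences that meets a natural stability condition. Three consequences follow. First, if nobody opts out, the smallest quoted delay has exactly the law of the delay in the undivided system, so no prices can create a faster class. Second, if users may opt out, have a common service value and differ arbitrarily in delay cost, a monopolist maximizes profit with a flat price, and likewise social welfare. Third, if the reciprocal delay cost in such a population has infinite mean and the load is light, every duopoly equilibrium uses PMP with positive probability.
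\end{abstract}

\section{Introduction} \label{sec:intro}

Paris Metro Pricing \cite{odlyzko} is meant to provide a premium service without priority scheduling. The provider splits its capacity and charges more for one part. Users who dislike congestion move to the expensive part, and move back if it becomes crowded.

Chau, Wang and Chiu \cite{cww} asked when this raises profit or social welfare. Their analysis has two steps: partition the capacity at one price, then separate the prices. For latency-sensitive service the first step already causes a loss, because several small queues are slower than one large queue.

That loss arises because their users respond to average delays, so one class can be idle while another is congested. Yet real-time measurement is among the features of digital services that motivate \cite{cww}. Users who see current delays balance the load themselves, and partitioning at one price then costs nothing. One might expect price differentiation to become profitable, as it is in \cite{cww} for utilization-sensitive service. To decide this, one needs the steady state of several queues coupled by the choices of heterogeneous users.

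We solve this problem for classes that offer service slots at Poisson times and quote the time until their first free slot. For users who ignore the quotes, this is the M/M/1 model of \cite{cww}. Throughout, arrivals are Poisson, prices are fixed and delay costs are linear. The results are as follows.

\begin{enumerate}
\item {\em Steady state} (Theorem~\ref{thm:law}). Under a stability condition, the vector of quotes has density proportional to $\exp(\Phi(z)-\sum_j C_jz_j)$. Here $C_j$ is the capacity of class $j$, and $\Phi$ is the arrival rate times the expected cost, in time units, of a user's best option. The formula is exact at every stable load.

\item {\em No faster class} (Theorem~\ref{thm:cons}). Without opt-out, the smallest quote is exponential with rate equal to the total spare capacity. Every user's delay is distributed as the delay of the undivided system plus an independent nonnegative term.

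\item {\em Monopoly} (Theorem~\ref{thm:mono}). With opt-out, suppose no user has both a higher value and a higher delay cost than another. This includes every population in \cite{cww}. Then each menu is matched in traffic by a lottery over flat prices. If the menu has unequal prices and makes sales, the lottery gives strictly more profit and strictly more welfare.

\item {\em Duopoly} (Theorems~\ref{thm:common} and~\ref{thm:duo}). With a common delay cost, a flat price replies to any given rival menu at least as well as PMP does. With a common value and an infinite mean reciprocal delay cost, as for the uniform distribution on $[0,1]$, every equilibrium at light load uses PMP with positive probability.
\end{enumerate}

{\bf Outline}: Sec.~\ref{sec:relate} reviews earlier work and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:steady} gives the steady state, which Secs.~\ref{sec:mono} and~\ref{sec:duo} apply to one and two providers. Longer proofs are in the Appendix.

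\section{Background and Related Work} \label{sec:relate}

Most analyses of PMP use a static congestion function. For utilization-sensitive service, \cite{gms,jain} find PMP viable for a monopolist, while Gibbens, Mason and Steinberg \cite{gms} find that duopolists do not adopt it. For M/M/1 latency, \cite{ros} gives numerical evidence against it. The distinction between partition-preferred and multiplexing-preferred congestion in \cite{cww} explains the difference between the monopoly results. Bodas and Manjunath \cite{bodas} study pricing for two parallel queues, again unobserved by users.

Pricing of an observable queue goes back to Naor \cite{naor}. The closest study of PMP with observation is that of Tandra, Hemachandra and Manjunath \cite{tandra}. Their users weigh price against expected waiting time on arrival, and they obtain stability conditions and performance bounds, mainly for two queues. Parallel queues with discrete-choice arrivals are analyzed asymptotically in \cite{ding}, and product forms for diffusion limits of rank-based routing appear in \cite{banerjee}. Ashlagi et al.\ \cite{ashlagi} interpret waiting lists as stochastic gradient descent on a dual objective. The negative of our log-density is an objective of that kind.

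The closest exact results are the product forms for first-come first-served systems in which each job is compatible with a subset of servers \cite{gardner,adan,gr}. Their collaborative model is the case of ours in which a user takes the earliest slot from a fixed subset of classes. In that case it is known that a fully flexible job has the M/M/1 response time \cite{gr}, which is a special case of Theorem~\ref{thm:cons}. Those models allow no trade-off between price and delay. For one class, our density has the classical form for a queue with impatient customers \cite{bbh}. At zero load, our choice probabilities are of the exponomial type \cite{expo}. We also use the standard fact that choice probabilities are the gradient of expected optimal cost \cite{mcfadden}. We know of no earlier exact stationary law for any number of priced queues and an arbitrary distribution of delay costs.

\section{Model and Notations} \label{sec:model}

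\subsection{Service Classes and Delay Quotes}

There are $m$ classes, with capacities $C_1,\dots,C_m>0$ and total capacity $C$. Class $j$ offers {\em slots} at the points of a Poisson process of rate $C_j$. A slot serves one user, and expires if nobody has booked it. The {\em quote} $Z_j$ is the time until the first unbooked slot of class $j$.

Users arrive as a Poisson process of rate $\Lambda$, and all these processes are independent. An arriving user sees $Z=(Z_1,\dots,Z_m)$ and either books a quoted slot or opts out. Thus $Z$ is a Markov process on $(0,\infty)^m$. Each coordinate decreases at unit speed. When the quoted slot of class $j$ is booked or expires, $Z_j$ jumps up by an independent exponential variable of rate $C_j$.

{\bf Remark:} The slots are the potential service completions of an exponential server, and $Z_j$ is the sojourn time of a user who joins now. Alternatively, $Z_j$ is the backlog of a first-come first-served server with exponential jobs, which starts a background job of the same size distribution whenever it would go idle.

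\subsection{Utility and Choice}

A {\em menu} $M$ consists of the capacities and of prices $p_1\ge\dots\ge p_m\ge0$. Users have independent, identically distributed types $(v,\theta)$, with value $v\ge0$ and delay cost $\theta>0$. Opting out gives utility zero, and class $j$ gives
\begin{equation}
U(j)\triangleq v-p_j-\theta Z_j .
\end{equation}
The populations of \cite{cww} are those with a common value $v=V$.

We derive the steady state for a wider family of users. Each has an independent, identically distributed vector of {\em offsets} $d=(d_0,\dots,d_m)\in(-\infty,\infty]^{m+1}$, not all infinite. Option $0$ is opting out, and $z_0\triangleq0$ throughout. At quotes $z$, the user chooses the index $J$ that minimizes $d_j+z_j$, with ties going to the lowest index. PMP users have
\begin{equation} \label{eqn:offsets}
d_0=v/\theta,\qquad d_j=p_j/\theta\quad(j\ge1).
\end{equation}
General offsets also describe additive measurement errors, preferences for particular classes, and users who inspect only some classes. Let $\lambda_j(z)\triangleq\Lambda\Prob(J=j)$ be the rate at which option $j$ is chosen at quotes $z$.

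\begin{definition} ({\em Stability Condition}) \label{def:stable}
For every nonempty $I\subseteq\{1,\dots,m\}$,
\begin{equation}
\Lambda\,\Prob\big(d_j=\infty\text{ for all }j\in\{0,\dots,m\}\setminus I\big)<\sum_{j\in I}C_j .
\end{equation}
\end{definition}

For PMP users with finite values, this holds at every load. For PMP users who never opt out ($d_0=\infty$), it says that $\Lambda<C$.

\subsection{Social Welfare and Provider Profit}

Because arrivals are Poisson, a user in steady state sees a stationary vector $Z$ that is independent of her type. For PMP users with $\E v<\infty$, the traffic, provider profit and social welfare per unit time are
\begin{equation}
Q(M)\triangleq\Lambda\Prob(J\ge1),\quad
\pi(M)\triangleq\Lambda\E[p_J\ind_{J\ge1}],\quad
S(M)\triangleq\Lambda\E[(v-\theta Z_J)\ind_{J\ge1}].
\end{equation}
We write $Q(p),\pi(p),S(p)$ for a {\em flat price}, that is, one class with capacity $C$ and price $p$.

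\section{Steady State} \label{sec:steady}

For $z\in[0,\infty)^m$, define
\begin{equation}
\Phi(z)\triangleq\Lambda\,\E\Big[\min_{0\le j\le m}(d_j+z_j)-\min_{0\le j\le m}d_j\Big].
\end{equation}
The bracket lies in $[0,\max_jz_j]$, so no moment assumption is needed. The function $\Phi$ is concave, nondecreasing and Lipschitz.

\begin{theorem} \label{thm:law}
For any offset distribution that satisfies Definition~\ref{def:stable}, the quotes have a unique stationary law. Its density is
\begin{equation} \label{eqn:law}
\rho(z)\ \propto\ \exp\Big(\Phi(z)-\sum_{j=1}^mC_jz_j\Big),\qquad z\in(0,\infty)^m .
\end{equation}
From every initial state, the law of $Z(t)$ converges to it in total variation.
\end{theorem}

The proof shows that $\partial_j\rho=(\lambda_j-C_j)\rho$. Integrating, the traffic of class $j$ is
\begin{equation} \label{eqn:traffic}
Q_j=C_j-\rho_j(0),
\end{equation}
where $\rho_j$ is the marginal density of $Z_j$.

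\begin{example}
\begin{enumerate}
\item {\em Users who ignore the quotes.} If each user has only one finite offset, then $\Phi(z)=\sum_jQ_jz_j$. The quotes are independent exponentials with means $1/(C_j-Q_j)$, which is the latency function of \cite{cww}.
\item {\em Logit choice.} Let $d_j=a_j-\xi_j/\beta$, with constants $a_j$ and $\beta>0$ and independent standard Gumbel variables $\xi_j$. Then
\[
\rho(z)\propto e^{-\sum_jC_jz_j}\Big(\sum_{j=0}^me^{-\beta(a_j+z_j)}\Big)^{-\Lambda/\beta}.
\]
\end{enumerate}
\end{example}

To apply Theorem~\ref{thm:law}, we separate the smallest quote from the gaps between quotes. With $\one=(1,\dots,1)$, put
\[
T\triangleq\min_{1\le j\le m}Z_j,\qquad D\triangleq Z-T\one .
\]
Given $D$, a user joins exactly when $T$ is below her {\em patience}
\[
r\triangleq\Big(d_0-\min_{1\le j\le m}(d_j+D_j)\Big)_+\in[0,\infty].
\]

\begin{lemma} \label{lem:gap}
Under Definition~\ref{def:stable}, the stationary conditional density of $T$ given $D$ is proportional to
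\begin{equation} \label{eqn:cond}
\exp\big(\Lambda\E\min(r,t)-Ct\big),\qquad t>0,
\end{equation}
where the expectation is over the offsets, with $D$ fixed.
\end{lemma}
\begin{proof}
On the region where a given coordinate is smallest, the change of variables $z\mapsto(T,D)$ has unit Jacobian. Also $\Phi(D+t\one)-\Phi(D)=\Lambda\E\min(r,t)$. Substitute in Eqn.~(\ref{eqn:law}).
\end{proof}

\begin{theorem} \label{thm:cons}
Suppose that nobody opts out and Definition~\ref{def:stable} holds. In steady state, $T$ is exponential with rate $C-\Lambda$ and is independent of $D$. Consequently, for a user with any given offsets, the delay is distributed as that of the undivided system plus an independent nonnegative variable.
\end{theorem}
\begin{proof}
Here $r=\infty$, so Eqn.~(\ref{eqn:cond}) equals $e^{-(C-\Lambda)t}$ for every $D$. This includes the undivided system $m=1$. A user's delay is $T+D_J$, and $J$ depends only on her offsets and $D$.
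\end{proof}

For comparison, preemptive priority gives a group of rate $\Lambda_1<\Lambda$ the mean delay $1/(C-\Lambda_1)$. Under PMP without opt-out, even a user who always takes the fastest class, whatever its price, has mean delay $1/(C-\Lambda)$.

\section{Monopoly Case} \label{sec:mono}

In this section users have the offsets in Eqn.~(\ref{eqn:offsets}), with $\E v<\infty$. The load $\Lambda>0$ is arbitrary.

\subsection{Viability of Service Partitioning}

\begin{corollary}
If all classes of $M$ have price $p$, then $Q(M)=Q(p)$, $\pi(M)=\pi(p)$ and $S(M)=S(p)$.
\end{corollary}
\begin{proof}
Users who join take the smallest quote, and $r=(v-p)_+/\theta$ for every $D$. By Lemma~\ref{lem:gap}, $T$ has the same law as in the undivided system.
\end{proof}

In the terminology of \cite{cww}, real-time quotes make latency-sensitive service indifferent to partitioning.

\subsection{Viability of Differentiated Pricing}

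\begin{definition} ({\em Counter-monotone Population})
A population is counter-monotone if some set of types with probability one contains no two types $(v,\theta)$ and $(v',\theta')$ with $v<v'$ and $\theta<\theta'$.
\end{definition}

This covers a common value with any distribution of delay costs, and a common delay cost with any distribution of values. Let
\begin{equation}
L(M)\triangleq\Lambda\E[\theta D_J\ind_{J\ge1}]
\end{equation}
be the cost of the time that users wait beyond the smallest quote.

\begin{theorem} \label{thm:mono}
Let the population be counter-monotone, with $\E v<\infty$. For every menu $M$, there is a random flat price $p^*\in[p_m,p_1]$ such that
\begin{equation}
\E Q(p^*)=Q(M),\quad \E\pi(p^*)\ge\pi(M)+L(M),\quad \E S(p^*)\ge S(M)+L(M).
\end{equation}
If $p_1>p_m$ and $\Prob(v>p_m)>0$, then $L(M)>0$. In that case, for each $\alpha\in[0,1]$, some deterministic flat price gives a strictly larger value of $\alpha\pi+(1-\alpha)S$ than $M$.
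\end{theorem}

The proof conditions on the gaps. By Lemma~\ref{lem:gap}, the system then behaves as one undivided queue in which a user faces the effective price $\min_j(p_j+\theta D_j)$. Part of this price is paid in waiting, which accounts for $L(M)$. The effective price also rises with $\theta$, and this changes which users are served. We show that the change helps neither profit nor welfare, compared with the flat price that carries the same traffic.

The hypothesis on the population cannot be dropped. The next example is the familiar use of delay as a damaged good \cite{dm,afeche}.

\begin{example}
Let types $(2,1)$ and $(1,0.01)$ arrive at rates $n$ and $2n$, and let $C=2n$. Every flat price earns at most $2n$. Take capacities $(0.9n,1.1n)$ and prices $(1.9,0.9)$. Then $\rho\propto e^{-nH}$, where
\[
H(z)=0.9z_1+1.1z_2+\max(0,\,0.1-z_1,\,1.1-z_2)+2\max(0,\,10-z_2).
\]
This convex function has the unique minimizer $(0.1,10)$, so both $\rho_j(0)$ are exponentially small in $n$. By Eqn.~(\ref{eqn:traffic}), the menu earns $(2.7-o(1))n$.
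\end{example}

{\bf Ramification}: For the populations of \cite{cww}, removing the multiplexing loss through real-time quotes does not make PMP viable for latency-sensitive service. This holds for every distribution of delay costs, every load and every number of classes.

\section{Duopoly Case} \label{sec:duo}

Providers ${\sf I}$ and ${\sf II}$ have capacities $C^{\sf I},C^{\sf II}>0$ and choose their menus simultaneously. Users see all quotes. Theorem~\ref{thm:law} applies to the combined menu, and each provider receives the payments for its own classes.

\begin{theorem} \label{thm:common}
Suppose that users have finite values and a common delay cost. Fix any menu of provider ${\sf I}$. For every menu of provider ${\sf II}$, some flat price earns it at least as much. In particular, a pure Nash equilibrium in flat prices remains an equilibrium when menus are allowed.
\end{theorem}
\begin{proof}
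Define $T$ and $D$ from the classes of provider ${\sf II}$ alone, and let $P=\min_j(p_j+\theta D_j)$ over these classes. Let $Z^{\sf I}$ be the rival's quotes. By Eqn.~(\ref{eqn:law}), the conditional law of $(Z^{\sf I},T)$ given $D$ is the steady state in which ${\sf II}$ charges the flat price $P$. Apart from ties of probability zero, the same users choose ${\sf II}$ in both systems, and under the menu each pays at most $P$. Average over $D$.
\end{proof}

Unequal delay costs can change this conclusion. Let users have a common value $V>0$. Allow each provider at most $m\ge2$ classes, with prices in $[0,V]$. A class with zero capacity is absent. Say that a menu {\em uses PMP} if it has two classes with positive capacities and distinct prices below $V$.

\begin{theorem} \label{thm:duo}
In this common-value game, a Nash equilibrium in mixed strategies exists for every $\Lambda>0$. If $\E[1/\theta]=\infty$, there is $\Lambda_0>0$ such that, for $0<\Lambda<\Lambda_0$, in every Nash equilibrium at least one provider uses PMP with positive probability.
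\end{theorem}

For uniform delay costs on $[0,1]$ and light load, PMP therefore appears in duopoly although a monopolist rejects it. This is the opposite of the pattern in \cite{gms}. The models differ: in \cite{gms}, congestion is static utilization, nobody opts out, and the number of classes is chosen before the prices.

\section{Conclusion and Discussion}

With Poisson slots and exact quotes, the steady state of PMP has a closed form for arbitrary linear preferences. It shows that fixed prices cannot create a faster class when everyone must be served. It also settles monopoly viability in this model for all counter-monotone populations.

The results do not cover general service times, prices that depend on the state, or users who see only queue lengths. We expect Theorem~\ref{thm:cons} to have a heavy-traffic analogue in the first and third settings, but have not proved one. Whether the second part of Theorem~\ref{thm:duo} holds at every load is also open.

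\section{Appendix}

\subsection{Proof for Theorem~\ref{thm:law}}

\begin{proof}
{\sf Step 1}: {\em Derivatives of $\Phi$.} Fix a user and consider her optimal cost $\min_k(d_k+z_k)$. As a function of $z_j$, it has slope one where she chooses $j$ and slope zero elsewhere, except at one point at most. In the direction $\one$, it has slope one where she joins and zero where she opts out, with the same exception. By Fubini's theorem,
\begin{equation} \label{eqn:grad}
\partial_j\Phi=\lambda_j,\qquad \frac{{\sf d}}{{\sf d}u}\Phi(z+u\one)=\Lambda-\lambda_0(z+u\one)
\end{equation}
almost everywhere on {\em every} line in the corresponding direction. Since $\Phi$ is Lipschitz, these identities can be integrated.

{\sf Step 2}: {\em Integrability.} Let $A=\{j\ge0:d_j<\infty\}$. For $z\ge0$ with $z\ne0$, put $I_u=\{j\ge1:z_j>u\}$. Dominated convergence and Definition~\ref{def:stable} give
\begin{align*}
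\lim_{t\to\infty}\frac{\Phi(tz)}{t}=\Lambda\E\min_{j\in A}z_j
&=\int_0^\infty\Lambda\Prob(A\subseteq I_u)\dd u\\
&<\int_0^\infty\sum_{j\in I_u}C_j\dd u=\sum_jC_jz_j .
\end{align*}
The functions $z\mapsto\Phi(tz)/t$ have a common Lipschitz constant, so the convergence is uniform on the unit simplex. Hence the right side of Eqn.~(\ref{eqn:law}) decays exponentially. Normalize it to a density $\rho$, defined by the same formula on the closed orthant.

{\sf Step 3}: {\em A balance identity.} Write $(y,z_{-j})$ for $z$ with its $j$-th coordinate replaced by $y$. For $f\ge0$ on the closed orthant, define
\begin{align*}
(Rf)(z)\triangleq\lambda_0(z)f(z)+\sum_{j=1}^mC_je^{-C_jz_j}\Big[&f(0,z_{-j})\\
&+\int_0^{z_j}e^{C_jy}\lambda_j(y,z_{-j})f(y,z_{-j})\dd y\Big].
\end{align*}
The three kinds of terms are the flows into $z$ from opt-outs, expiries and bookings. By Eqn.~(\ref{eqn:grad}),
\[
e^{\Phi(0,z_{-j})}+\int_0^{z_j}\lambda_j(y,z_{-j})e^{\Phi(y,z_{-j})}\dd y=e^{\Phi(z)} .
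\]
Thus the $j$-th summand of $R\rho$ equals $C_j\rho$, and $R\rho=(\lambda_0+C)\rho$. The second identity in Eqn.~(\ref{eqn:grad}) now gives
\[
\frac{{\sf d}}{{\sf d}u}\big[e^{-\Lambda u}\rho(z+u\one)\big]=-e^{-\Lambda u}(R\rho)(z+u\one)
\]
for almost every $u$. Therefore, for all $z\ge0$ and $t\ge0$,
\begin{equation} \label{eqn:duhamel}
\rho(z)=e^{-\Lambda t}\rho(z+t\one)+\int_0^te^{-\Lambda u}(R\rho)(z+u\one)\dd u .
\end{equation}

{\sf Step 4}: {\em Stationarity.} Start the process with density $\rho$, and call each arrival or expiry an event. On the closed orthant, define
\[
f^0_t(z)=e^{-\Lambda t}\rho(z+t\one),\qquad
f^{n+1}_t(z)=\int_0^te^{-\Lambda u}(Rf^n_{t-u})(z+u\one)\dd u .
\]
We claim that $f^n_t$ is the density of $Z(t)$ on the set where exactly $n$ events have occurred. We also claim that $(Rf^n_t)(z)$ is the joint density of the time of event $n+1$ and the state just after it.

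Both claims follow by induction. Between events the state moves in the direction $-\one$, and an interval of length $u$ has no arrival with probability $e^{-\Lambda u}$. Conditioning on event $n$, or on the initial state if $n=0$, gives the formula for $f^n_t$. The same conditioning shows that event $n+1$ is an expiry in class $j$, at time $t$ and with other quotes $z_{-j}$, with density $f^n_t(0,z_{-j})$. The change of variables here has unit Jacobian, and simultaneous expiries have probability zero. An arrival choosing $j$ has density $\lambda_jf^n_t$. Adding the exponential jumps gives $Rf^n_t$.

The operator $R$ preserves order. By Eqn.~(\ref{eqn:duhamel}) and induction on $N$, we have $\sum_{n\le N}f^n_t\le\rho$ everywhere. Only finitely many events occur by time $t$, so $\sum_nf^n_t$ is the density of $Z(t)$ and has integral one. It therefore equals $\rho$ almost everywhere.

{\sf Step 5}: {\em Uniqueness and convergence.} Start at $z$ and take $t>\max_jz_j$. With probability $e^{-\Lambda t}$ there is no arrival by time $t$, and then the quotes are independent exponentials. Hence the chain observed at integer times is $\rho$-irreducible and aperiodic. For such a chain with invariant law $\rho$, the invariant law is unique, and convergence in total variation holds from $\rho$-almost every state \cite[Theorem~1]{tierney}.

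For $t>\max_jz_j$, each $t+Z_j(t)$ is one of the slots that follow $z_j$. There are countably many possible tuples of slot indices, and each tuple of slot times has a density. So $Z(t)$ has an absolutely continuous law, and convergence holds from every state. Finally, the total variation distance to $\rho$ is nonincreasing in time, which covers noninteger times.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:mono}}

\begin{proof}
We use only types in a counter-monotone set of probability one. Fix $D$ until Step~5, and put
\[
P(\theta)=\min_j(p_j+\theta D_j),\qquad r=\frac{(v-P(\theta))_+}{\theta}.
\]
The function $P$ is nondecreasing. It takes values in $[p_m,p_1]$, because some $D_j$ is zero. By Lemma~\ref{lem:gap}, $T$ has density
\[
g(t)=\frac{e^{\Lambda\E\min(r,t)-Ct}}{N(r)},\qquad N(r)\triangleq\int_0^\infty e^{\Lambda\E\min(r,t)-Ct}\dd t .
\]
Let $G$ be its distribution function, and $\bar G=1-G$. A user joins when $T<r$. She then waits $T+D_J$ and pays $P(\theta)-\theta D_J$. Using a subscript for quantities conditional on $D$, we have $Q_D=\Lambda\E G(r)$ and
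\begin{equation} \label{eqn:condvals}
\pi_D+L_D=\Lambda\E[P(\theta)G(r)],\qquad S_D+L_D=\Lambda\E[(v-\theta T)\ind_{T<r}].
\end{equation}

{\sf Step 1}: {\em Choosing the flat price.} Integrating $g'(t)=(\Lambda\Prob(r>t)-C)g(t)$ gives $Q_D=C-1/N(r)$. Likewise $Q(p)=C-1/N(r_p)$, where $r_p=(v-p)_+/\theta$. The map $p\mapsto N(r_p)$ is continuous and nonincreasing, and $r_{p_1}\le r\le r_{p_m}$. Let $p^*$ be the smallest price in $[p_m,p_1]$ with $N(r_{p^*})=N(r)$. It is a measurable function of $D$, and $Q(p^*)=Q_D$. Write $r^*,T^*,g^*,G^*$ for the corresponding objects under this flat price.

{\sf Step 2}: {\em The flat price gives shorter delays.} Let $A$ be the set of types with $P(\theta)>p^*$, and $B$ the set with $P(\theta)<p^*$. Then $r\le r^*$ on $A$, $r\ge r^*$ on $B$, and $r=r^*$ elsewhere.

A type in $A$ has a strictly larger delay cost than a type in $B$, and hence no larger value. Therefore
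\begin{equation} \label{eqn:order}
\text{both $(v-p^*)_+$ and $r^*$ are no larger on $A$ than on $B$.}
\end{equation}
Choose $t_0\in[0,\infty]$ with $r^*\le t_0$ on $A$ and $r^*\ge t_0$ on $B$. For $t<t_0$, every type satisfies $\ind_{r>t}\le\ind_{r^*>t}$. For $t\ge t_0$, every type satisfies the reverse inequality. Since $N(r)=N(r^*)$,
\begin{equation} \label{eqn:ratio}
\log\frac{g^*(t)}{g(t)}=\Lambda\E[\min(r^*,t)-\min(r,t)] .
\end{equation}
This function vanishes at zero, is nondecreasing up to $t_0$, and is nonincreasing afterwards. So $g^*\ge g$ on an initial interval and $g^*\le g$ after it. Both densities integrate to one, and hence $G^*\ge G$.

{\sf Step 3}: {\em Social welfare.} By Eqn.~(\ref{eqn:condvals}) and Step~2,
\begin{align*}
S_D+L_D-p^*Q_D&=\Lambda\E[(v-p^*-\theta T)\ind_{T<r}]\le\Lambda\E(v-p^*-\theta T)_+\\
&\le\Lambda\E(v-p^*-\theta T^*)_+=S(p^*)-p^*Q(p^*).
\end{align*}
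Thus $S_D+L_D\le S(p^*)$.

{\sf Step 4}: {\em Provider profit.} Jensen's inequality gives $\int g\log(g^*/g)\le0$. Substitute Eqn.~(\ref{eqn:ratio}) and use $\int\min(a,t)g(t)\dd t=\int_0^a\bar G$. This yields
\begin{equation} \label{eqn:jensen}
\E\Big[\ind_A\int_r^{r^*}\bar G\Big]\le\E\Big[\ind_B\int_{r^*}^r\bar G\Big].
\end{equation}
Both sides are at most $\E T<\infty$.

The density $g$ is log-concave, so its hazard rate is nondecreasing and $-\log\bar G$ is convex. Hence the odds $O=G/\bar G=e^{-\log\bar G}-1$ are convex, with $O(0)=0$. It follows that $O(t)/t$ is nondecreasing. For each type, put $\kappa=\theta O(r^*)$. This equals $(v-p^*)_+\,O(r^*)/r^*$ if $r^*>0$, and is zero otherwise. By (\ref{eqn:order}), $\kappa$ is no larger on $A$ than on $B$.

On $A$ we have
\begin{equation} \label{eqn:onA}
(P(\theta)-p^*)G(r)\le\kappa\int_r^{r^*}\bar G .
\end{equation}
Indeed, the left side vanishes if $r=0$. Otherwise $P(\theta)-p^*=\theta(r^*-r)$, and $\theta G(r)\le\theta O(t)\bar G(t)\le\kappa\bar G(t)$ for $t\in[r,r^*]$.

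On $B$ we have $p^*-P(\theta)\ge\theta(r-r^*)$, and $\theta G(r)\ge\theta O(t)\bar G(t)\ge\kappa\bar G(t)$ for $t\in[r^*,r]$. Hence
\begin{equation} \label{eqn:onB}
(p^*-P(\theta))G(r)\ge\kappa\int_{r^*}^r\bar G .
\end{equation}

If $B$ is nonempty, we may replace $\kappa$ by the finite constant $\inf_B\kappa$ in both (\ref{eqn:onA}) and (\ref{eqn:onB}). Then (\ref{eqn:jensen}) gives $\E[(P(\theta)-p^*)G(r)]\le0$. If $B$ is empty, (\ref{eqn:jensen}) makes the integral in (\ref{eqn:onA}) vanish almost surely on $A$, with the same conclusion. By Eqn.~(\ref{eqn:condvals}),
\[
\pi_D+L_D\le p^*Q_D=\pi(p^*).
\]

{\sf Step 5}: {\em Averaging and strictness.} Averaging over $D$ proves the three stated relations. Now suppose that $p_1>p_m$ and $\Prob(v>p_m)>0$. Choose $\eta>0$ and $b<\infty$ such that $\Prob(v>p_m+\eta,\ \theta\le b)>0$ and every price above $p_m$ exceeds $p_m+\eta$.

Consider the open set where $0<z_1<z_j<\eta/b$ for all $j\ge2$. It has positive probability under $\rho$. On this set, the types just described join a class with price $p_m$, so $J\ne1$ and $D_J>0$. Hence $L(M)>0$. The last assertion follows because some realization of $p^*$ achieves at least the mean of $\alpha\pi(p^*)+(1-\alpha)S(p^*)$.
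\end{proof}

\subsection{Proof for Theorem~\ref{thm:duo}}

\begin{proof}
A provider's strategy space is the product of a simplex and $[0,V]^m$, so it is compact. Take its payoff to be the expected payment from one arriving user, that is, profit divided by $\Lambda$. This payoff is also defined at $\Lambda=0$, where the quotes are independent exponentials. A class with zero capacity has quote $\infty$.

{\sf Step 1}: {\em Payoffs are jointly continuous in $\Lambda\ge0$ and the menus.} Take a convergent sequence of parameters, indexed by $n$. Let $I$ be the set of classes whose capacities tend to zero. Since $\Phi$ is nondecreasing, Eqn.~(\ref{eqn:law}) shows that $Z_j$, given the other quotes, stochastically dominates an exponential of rate $C_j$. So the quotes in $I$ tend to infinity in probability.

Given that these quotes equal $w$, the remaining quotes have density proportional to
\[
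\exp\Big(\Phi_n(z,w)-\Phi_n(0,w)-\sum_{j\notin I}C_{j,n}z_j\Big).
\]
As $n$ and all coordinates of $w$ tend to infinity, this converges pointwise to the expression in Eqn.~(\ref{eqn:law}) for the limiting parameters. Moreover,
\[
0\le\Phi_n(z,w)-\Phi_n(0,w)\le\Lambda_n\E\min\big(V/\theta,\max_jz_j\big),
\]
and the last expectation is sublinear in $z$. Dominated convergence gives convergence of the densities in $L^1$. For each $\theta$, the user's choice converges for almost every $z$. Hence the payoffs converge.

A game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium \cite{glicksberg}. This proves the first assertion.

{\sf Step 2}: {\em Reduction to zero load.} Suppose the second assertion fails. Then there are equilibria at loads $\Lambda_n\to0$ in which neither provider uses PMP. The menus that do not use PMP form a closed set. By Step~1, a weak limit of these equilibria is an equilibrium at $\Lambda=0$ supported on that set. By continuity, every menu in its supports is a best reply.

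Put $\tau=1/\theta$. At zero load and given $\tau$, the full prices $p_j+\theta Z_j$ are independent shifted exponentials. So class $j$ is chosen with probability
\begin{equation} \label{eqn:zero}
\int_{p_j}^V\tau C_j\exp\Big(-\tau\sum_kC_k(x-p_k)_+\Big)\dd x .
\end{equation}
The flat price $V/2$ earns a positive payoff against every menu, so both equilibrium payoffs are positive. Each menu in the supports therefore sells at exactly one price, which lies in $(0,V)$. At zero load its sales increase strictly with the capacity offered at that price, so it offers all its capacity there.

The equilibrium thus consists of two distributions of flat prices. Let $\ell$ and $h$ be the smallest and largest prices in the union of their supports. Then $0<\ell\le h<V$. Consider a provider whose support contains $h$, and let $c$ be its capacity. Its rival has capacity $c'$ and a random price $q\in[\ell,h]$. Put $X=e^{-\tau c'(h-q)}$.

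{\sf Step 3}: {\em Optimality of $h$ implies $\E[\tau X]<\infty$.} Given $\tau$ and $q$, let $w(p)$ be the probability of a sale at the flat price $p$. Put $y(p)=\E w(p)$. The function $w$ is nonincreasing, and Eqn.~(\ref{eqn:zero}) gives
\[
w(h)\le\frac{c}{c+c'}X,\qquad -w'(h)=\tau c\,(X-w(h))\ge\frac{cc'}{c+c'}\,\tau X .
\]
Since $h$ is a best reply, $(h-\eta)y(h-\eta)\le hy(h)$ for small $\eta>0$. By Fatou's lemma,
\[
\frac{cc'}{c+c'}\E[\tau X]\le\liminf_{\eta\downarrow0}\frac{y(h-\eta)-y(h)}{\eta}\le\frac{y(h)}{h}<\infty .
\]

{\sf Step 4}: {\em A profitable partition.} Let this provider offer capacity $c-\varepsilon$ at price $h$ and capacity $\varepsilon$ at price $\ell/2$. By Eqn.~(\ref{eqn:zero}), the expensive class is chosen with probability
\[
\Big(1-\frac{\varepsilon}{c}\Big)\E\big[w(h)e^{-\varepsilon\tau(h-\ell/2)}\big]\ge y(h)-\frac{\varepsilon}{c}-\varepsilon h\,\E[\tau X].
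\]
By Step~3, the revenue lost on this class is at most a constant times $\varepsilon$.

The cheap class is chosen whenever its full price is below $\ell$. It therefore earns at least
\[
\frac{\ell}{2}\,\E\big[1-e^{-\varepsilon\tau\ell/2}\big].
\]
Since $\E\tau=\infty$, Fatou's lemma shows that this amount divided by $\varepsilon$ tends to infinity as $\varepsilon\downarrow0$. For small $\varepsilon$ the partition earns strictly more than the flat price $h$, contradicting the fact that $h$ is a best reply.
\end{proof}

\end{document}
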